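# Where the Bregman Lagrangian Comes From: Optimality and Uniqueness of Accelerated Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman Lagrangian generates accelerated methods in continuous time. We prove that it is characterized by its convergence rate. When time is measured by the total weight $B$ of the objective in the action, a clock unchanged by time dilation, no Lagrangian has a dimension-free rate $o(B^{-1/2})$ on convex functions. Among scale-invariant Lagrangians, the exponent $1/2$ is attained exactly by the Bregman Lagrangians with ideal scaling. We then drop the variational assumption and classify the scale-invariant second-order flows on $\mathbb R^m$ that linearize to Nesterov's equation and retain its rate. Each has a mirror potential and an explicit Lyapunov function. Finally, we compute the exact exponent of the Hessian Lagrangian, which is zero for every non-quadratic Legendre function. The main tool converts any failure of an energy inequality into smooth convex objectives on which the flow is polynomially slower.

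## 1 Introduction

Su, Boyd and Candès [1] identified the continuous-time limit of Nesterov's method [2] as the case $r=3$ of
$$X''+\frac rs X'+\nabla f(X)=0,\tag{1.1}$$
and Krichene, Bayen and Bartlett [3] extended it to mirror descent. Wibisono, Wilson and Jordan [4] derived these equations from the *Bregman Lagrangian*
$$e^{\alpha_t+\gamma_t}\big(D_h(X+e^{-\alpha_t}V,X)-e^{\beta_t}f(X)\big).$$
With the ideal scaling $\dot\beta_t=\dot\gamma_t=e^{\alpha_t}$, its Euler–Lagrange flow minimizes every convex $f$ at the rate $e^{-\beta_t}$. The constant depends only on the initial energy.

Their paper ends by asking where this Lagrangian comes from, and whether other Lagrangians do as well. Later work has explained its success through Lyapunov functions, duality gaps and Hamiltonians, and has extended the family [5, 6, 7, 8]. These results give sufficient conditions for acceleration, and leave open which features are necessary. The principle of least action does not settle the matter, since Nesterov's curve need not minimize its action [9].

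A converse faces two obstacles. Any flow can be sped up by relabeling time, so it is unclear what an optimal rate means. And the failure of a Lyapunov argument does not show that a flow is slow.

We remove the first obstacle by using the clock $B(t)=\int_0^t b$, where $b(t)$ is the coefficient of $f$ in the Lagrangian. In this clock there is a speed limit $B^{-1/2}$, valid for arbitrary time-dependent kinetic energies (Theorem 2.1). Our main result is that **a scale-invariant Lagrangian attains this exponent, uniformly in the dimension, if and only if it is a Bregman Lagrangian with ideal scaling** (Theorem 2.3). Thus one optimality principle yields the Bregman divergence, the scaling conditions and the constant $3$. Other normalizations of time, based on the spectrum of the linearized dynamics, were proposed in [10, 11]. The integral $B$ also governs the cost of simulating these dynamics on a quantum computer [12].

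We remove the second obstacle by proving that the rate itself forces an energy inequality (Theorem 3.2). This requires no variational structure, and it leads to a classification of accelerated flows (Theorem 3.4). The same construction gives the exact rate of the Hessian Lagrangian (Theorem 4.1), another question raised in [4].

Several ideas in the proofs have precedents. Energy inequalities along closed loops come from dissipativity theory [13], which has been applied to acceleration [14] and to regret [15]. Prescribing a trajectory and then interpolating an objective is the method of performance estimation [16, 17]. Time-shifted copies of a signal appear in the lossless S-procedure [18], and fresh coordinates are standard in oracle lower bounds [19]. Our new ingredient is a family of short pulses which, at Nesterov's damping, supplies any amount of convexity while losing arbitrarily little energy.

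Section 2 establishes the speed limit and states the main theorem. Section 3 proves the converse results, and Section 4 treats the Hessian Lagrangian. Section 5 discusses their scope. The longer proofs are in Appendix A.

### 1.1 Problem setting

Fix $m\ge1$ and open convex sets $\Omega\subseteq\Omega'\subseteq\mathbb R^m$. Positions lie in $\Omega$, and extrapolated points $Z=X+\dot X$ lie in $\Omega'$. A dynamics is specified on one block $\Omega$. It runs on $\Omega^n$, for any $n$, by acting on each block with that block's partial gradient. For a Lagrangian, this means that kinetic energies add. The case $m=1$ already contains all separable mirror maps built from one scalar function.

An *objective* is a convex function $f:\mathbb R^{mn}\to\mathbb R$ with Lipschitz gradient and a minimizer $x^*\in\Omega^n$. The functions that define a dynamics are $C^\infty$. Norms are Euclidean, and $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$.

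A continuous function $\varepsilon(t)>0$ is a **dimension-free rate** if, for every compact $\mathcal K\subset\Omega$ and every $E>0$, there is a constant $C$ such that
$$f(X_t)-f(x^*)\le C\varepsilon(t)$$
for every $n$, every objective, and every solution on $[0,t]$ with
$$\dot X_0=0,\qquad X_0,x^*\in\mathcal K^n,\qquad \|X_0-x^*\|^2+f(X_0)-f(x^*)\le E.\tag{1.2}$$

Taking $\beta$ as the time variable turns the ideally scaled Bregman flow into
$$\frac d{dt}\nabla h(Z_t)=-e^t\nabla f(X_t),\qquad Z_t=X_t+\dot X_t .\tag{1.3}$$
By the proof of [4, Theorem 2.1], the quantity $\sum_iD_h(x_i^*,Z_{t,i})+e^t(f(X_t)-f(x^*))$ is nonincreasing. Hence (1.3) has the dimension-free rate $e^{-t}$.

## 2 An optimality principle

### 2.1 A speed limit

Consider any Lagrangian
$$\mathcal L(X,V,t)=\sum_{i=1}^nK(X_i,V_i,t)-b(t)f(X),\qquad t\ge0,\tag{2.1}$$
with $b>0$. We assume only that $K=0$, $\nabla_vK=0$ and $\nabla_v^2K\succ0$ at $v=0$. Define the *action clock*
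$$B(t)=\int_0^tb(r)\,dr .$$
A time dilation $\tau$ replaces $b(t)$ by $\dot\tau(t)b(\tau(t))$. It therefore leaves the reading of this clock unchanged at each point of a trajectory. For (1.3) we have $b=e^{2t}$, so the rate $e^{-t}$ equals $(1+2B)^{-1/2}$.

**Theorem 2.1.** *If $B(t)\to\infty$, the Lagrangian (2.1) has no dimension-free rate $o(B(t)^{-1/2})$. If $B$ is bounded, it has no dimension-free rate tending to zero.*

The reason is a conflict between two demands on the mass of the particle. It must grow quickly to suppress oscillations in a sharp valley, but slowly enough for the particle to descend a gentle slope. Fix $u\in\Omega$ and a unit vector $e$, and put
$$\nu(t)=\frac{\langle e,[\nabla_v^2K(u,0,t)]^{-1}e\rangle}{b(t)},\qquad I(t)=\int_0^tB\,\nu\,dB .$$

**Lemma 2.2.** *Let $\mathcal K\subset\Omega$ be a closed ball around $u$. Suppose that the continuous function $\varepsilon$ bounds $f(X_t)-f(x^*)$ for all solutions satisfying (1.2) with $E=2$. Then*
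$$\nu(t)\le\nu(0)\,\varepsilon(t)^3,\qquad \varepsilon(t)\ge\min\Big\{\frac12,\frac1{4I(t)}\Big\}.$$

The proof is in Appendix A.1. For equation (1.1), the first inequality gives the known exponent $2r/3$ [20, 21].

*Proof of Theorem 2.1.* Multiply the rate by a constant so that Lemma 2.2 applies. Suppose $B\to\infty$ and $\varepsilon\le cB^{-1/2}$ for large $t$. The first inequality gives $I\le2\nu(0)c^3B^{1/2}+O(1)$. The second then gives $c^4\ge1/(8\nu(0))$, so $c$ cannot be arbitrarily small. If $B$ and $\varepsilon$ are bounded, so is $I$, and $\varepsilon$ is bounded away from zero. ∎

### 2.2 The Lagrangians that attain the limit

A *divergence* is a function $k:\Omega\times\Omega'\to\mathbb R$ with $k(x,x)=0$, $\nabla_zk(x,x)=0$ and $\nabla_z^2k\succ0$. Given a divergence and a *damping* $a>0$, define
$$\mathcal L(X,V,t)=e^{at}\Big(\sum_ik(X_i,X_i+V_i)-e^tf(X)\Big).\tag{2.2}$$
We call these Lagrangians *scale-invariant*: changing the units of $f$ only shifts time and multiplies $\mathcal L$ by a constant. For $k=\frac12\|z-x\|^2$, the substitution $s=2e^{t/2}$ gives (1.1) with $r=2a+1$. A rate $e^{-\rho t}$ then reads $s^{-2\rho}$.

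**Theorem 2.3.** *For the Lagrangian (2.2), the following are equivalent.*

1. *It has the dimension-free rate $(1+B)^{-\eta}$ for every $\eta<1/2$.*
2. *It has the dimension-free rate $(1+B)^{-1/2}$.*
3. *We have $a=1$ and $k(x,z)=D_h(z,x)$ for a convex function $h:\Omega'\to\mathbb R$.*

*Proof.* We have seen that 3 implies 2, and 2 clearly implies 1. For (2.2), we have $1+B\asymp e^{(a+1)t}$, $\nu(t)=\nu(0)e^{-(2a+1)t}$ and $I(t)=O(e^t)$. By Lemma 2.2, any dimension-free rate $e^{-\rho t}$ satisfies
$$\rho\le\min\Big\{1,\frac{2a+1}3\Big\}.\tag{2.3}$$
Under 1, this holds for all $\rho<(a+1)/2$, which forces $a=1$. The form of $k$ then follows from Theorem 3.3 below. ∎

## 3 From convergence rates to structure

We now allow dynamics that need not have a Lagrangian. A *flow with damping $a>0$* is an equation, imposed on each block, of the form
$$F(X_t,\dot X_t,\ddot X_t)=-e^t\nabla f(X_t).\tag{3.1}$$
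Here $F(x,v,w)$ is defined for $x\in\Omega$, $x+v\in\Omega'$ and $w\in\mathbb R^m$. We assume that $w\mapsto F(x,v,w)$ is injective with invertible derivative, and that near rest
$$F(x,v,w)=g(x)(w+av)+O(\|v\|^2+\|w\|^2)\tag{3.2}$$
with $g(x)$ symmetric and positive definite. Thus $a=1$ means that small motions obey Nesterov's equation in some inner product. The Euler–Lagrange equation of (2.2) is a flow with damping $a$, where
$$F=\frac d{dt}\nabla_zk+(a-1)\nabla_zk-\nabla_xk .\tag{3.3}$$

### 3.1 Building objectives from excursions

An *excursion from $u\in\Omega$* is a smooth curve $x:\mathbb R\to\Omega$ that satisfies $x+\dot x\in\Omega'$ and equals $u$ outside a bounded interval. Its *force* is $G=-F(x,\dot x,\ddot x)$. Given $\rho\in(0,1]$ and a finite list of excursions from $u$, with repetitions allowed, set $\mu=1-\rho$ and
$$R(s)=\sum_x\int e^{-\mu r}\langle G(r),x(r+s)-u\rangle\,dr,\qquad \varphi=-\frac{R'(0)}\rho,$$
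$$\Gamma(s)=R(0)-R(s)+\varphi\,(e^{-\rho s}-1).$$
The function $R$ has compact support, and $\Gamma(0)=\Gamma'(0)=0$.

**Proposition 3.1.** *Suppose that $\rho<1$ and*
$$0<\varphi<R(0),\qquad\Gamma''(0)>0,\qquad\Gamma(s)>0\ \text{ for } s\ne0.\tag{3.4}$$
*Then there are positive constants $c,C,E,L,S$ and a compact set $\mathcal K$ with the following property. For every $T\ge S$ there are $n\le Ce^{\mu T}$, an objective with $L$-Lipschitz gradient, and a solution of (3.1) satisfying (1.2), such that*
$$f(X_t)-f(x^*)\ge ce^{-\rho t}\qquad(S\le t\le T).$$

The proof, in Appendix A.2, launches the excursions in fresh blocks at a frequency proportional to $e^{\mu t}$. Up to a common factor, $\varphi e^{-\rho t}$ approximates the objective gap, and $e^{-\rho t}\Gamma(s)$ approximates $D_f(X_{t+s},X_t)$.

### 3.2 The loop inequality

A *loop* is a smooth periodic curve $x$ in $\Omega$ with $z=x+\dot x\in\Omega'$. We write $\oint$ for the integral over one period.

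We will use the following pulses. Fix a smooth $\chi$ supported in $[0,1]$ with $\int\chi'^2=1$, and put
$$y_\omega(r)=\omega^{-1/2}\chi(\omega r),\qquad A(\sigma)=\int\chi'(r)\chi'(r+\sigma)\,dr .$$
Since $1-A(\sigma)=\frac12\int(\chi'(r+\sigma)-\chi'(r))^2dr$, there are $c_1,c_2>0$ with
$$c_1\sigma^2\le1-A(\sigma)\le c_2\sigma^2\qquad(|\sigma|\le1).\tag{3.5}$$

**Theorem 3.2.** *Suppose that a flow with damping $a=1$ has the dimension-free rate $e^{-\rho t}$ for every $\rho<1$. Then every loop and every $u\in\Omega$ satisfy*
$$\oint\langle F(x,\dot x,\ddot x),z-u\rangle\,dt\ge0.\tag{3.6}$$

*Proof.* Suppose that (3.6) fails for some $x$ and $u$. We first construct a suitable function $R$ for $\rho=1$, and then perturb.

*An excursion that gains energy.* Consider $u+\theta(t)(x(t)-u)$, where $\theta$ rises smoothly from $0$ to $1$, stays at $1$ for many periods, and returns to $0$. If $\dot\theta$ is small, this is an excursion, because $\Omega$ and $\Omega'$ are open and convex. The two ramps make a bounded contribution to $\int\langle G,z-u\rangle$, while each period adds the same positive amount. With enough periods, the quantities $R_1,\varphi_1,\Gamma_1$ of this excursion satisfy
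$$R_1(0)-\varphi_1=R_1(0)+R_1'(0)=\int\langle G,z-u\rangle\,dt>0 .$$

*Pulses that supply convexity.* Choose $e$ with $\langle g(u)e,e\rangle=1$, and take $N$ copies of the excursion $u+\sqrt{\Lambda/N}\,y_\omega e$. By (3.2), as $N\to\infty$ their function $R$ converges in $C^2$ to $\Lambda R_0$, where
$$R_0(s)=-\int(\ddot y_\omega+\dot y_\omega)(r)\,y_\omega(r+s)\,dr=A(\omega s)-\int_0^sA(\omega r)\,dr .$$
Thus $R_0(0)=\varphi_0=1$ and $\Gamma_0(s)=e^{-s}-R_0(s)$. For $|s|\ge1/\omega$, we have $\Gamma_0(s)=e^{-s}$. For $|s|\le1/\omega$, (3.5) gives
$$\Gamma_0(s)=(e^{-s}-1+s)+(1-A(\omega s))-\int_0^s(1-A(\omega r))\,dr\ \ge\ \Big(c_1-\frac{c_2}\omega\Big)\omega^2s^2 .$$
Fix $\omega>c_2/c_1$.

*Combining them.* Let $[-S,S]$ contain the supports of all the functions $R$ involved. On this interval $\Gamma_0\ge cs^2$ and $|\Gamma_1|\le Cs^2$. For large $\Lambda$, the function $R=R_1+\Lambda R_0$ therefore satisfies
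$$\varphi=\varphi_1+\Lambda>0,\qquad R(0)-\varphi=R_1(0)-\varphi_1>0,\qquad\Gamma(s)\ge s^2\quad(|s|\le S).$$

Now take $N$ large but finite, and $\rho<1$ close to $1$. This changes $R$ only slightly in $C^2$. Since $\Gamma(0)=\Gamma'(0)=0$ always holds, the three inequalities persist, with $s^2/2$ in place of $s^2$. For $|s|\ge S$, we have $\Gamma(s)=R(0)-\varphi+\varphi e^{-\rho s}>0$. Hence (3.4) holds. Proposition 3.1 now excludes the rate $e^{-\rho't}$ for every $\rho'\in(\rho,1)$, a contradiction. ∎

The resulting examples have error at least $c\,n\,e^{-T}$ at time $T$. So a violation of (3.6) costs a factor proportional to the dimension.

### 3.3 Uniqueness of the Bregman Lagrangian

**Theorem 3.3.** *Let $a=1$ in (2.2). If $k$ is not a Bregman divergence $D_h(z,x)$, then there is $\rho<1$ such that $e^{-\rho t}$ is not a dimension-free rate.*

*Proof.* Suppose that every $\rho<1$ gives a rate. By (3.3), along any curve,
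$$\frac d{dt}\big(\langle\nabla_zk,z-u\rangle-k\big)=\langle F,z-u\rangle+\langle\nabla_xk,x-u\rangle .$$
Theorem 3.2 therefore gives
$$\oint\langle\nabla_xk(x,x+\dot x),x-u\rangle\,dt\le0 .$$
The integrand involves only $x$ and $\dot x$, so the inequality extends by mollification to piecewise linear loops.

Fix $x\in\Omega$ and $v$ with $x+v\in\Omega'$, and write $J(v)=\nabla_xk(x,z)|_{z=x+v}$. Starting from $x$, move with velocity $v$ for time $\epsilon\delta$, and return with velocity $-\epsilon v$ for time $\delta$. Dividing by $\delta$ and letting $\delta\to0$, we obtain
$$\langle\epsilon J(v)+J(-\epsilon v),\,x-u\rangle\le0$$
for all small $\epsilon>0$ and all $u\in\Omega$. Since $x$ is an interior point, $J(-\epsilon v)=-\epsilon J(v)$. Letting $\epsilon\to0$ gives $J(0)=0$ and $J(v)=J'(0)v$.

Thus $\nabla_xk$ is affine in $z$, so $\nabla_z^2k$ does not depend on $x$. Put $h=k(x_0,\cdot)$ for any $x_0\in\Omega$. Then $k(x,\cdot)-h$ is affine for each $x$. The conditions $k(x,x)=0$ and $\nabla_zk(x,x)=0$ now give $k(x,z)=D_h(z,x)$. ∎

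For example, a Csiszár divergence $k=x\,\phi(z/x)$ on $(0,\infty)$ has $\partial_z^2k=\phi''(z/x)/x$. This is independent of $x$ only for multiples of the Kullback–Leibler divergence. The reverse Kullback–Leibler, Hellinger and $\chi^2$ divergences all lose a power of time. So does every non-quadratic kinetic energy that depends only on the velocity.

### 3.4 Flows without a variational principle

**Theorem 3.4.** *For a flow with damping $a=1$ on $\Omega=\Omega'=\mathbb R^m$, the following are equivalent.*

1. *It has the dimension-free rate $e^{-\rho t}$ for every $\rho<1$.*
2. *It has the dimension-free rate $e^{-t}$.*
3. *There is a function $H(x,z)$ with $\nabla_z^2H\succ0$ and $\langle\nabla_xH(x,z),z-x\rangle\ge0$ such that the flow is*
$$\frac d{dt}\nabla_zH(X_t,Z_t)=-e^t\nabla f(X_t).\tag{3.7}$$

*Proof.* We prove that 1 implies 3 in Appendix A.3, and 2 clearly implies 1. Assume 3, and put
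$$S_u(x,z)=H(u,u)-H(x,z)-\langle\nabla_zH(x,z),u-z\rangle .$$
Convexity in $z$ gives $S_u(x,z)\ge H(u,u)-H(x,u)$. This is nonnegative, because $H(\cdot,u)$ is nondecreasing along the segment from $x$ to $u$. Define
$$\mathcal E_t=\sum_iS_{x_i^*}(X_{t,i},Z_{t,i})+e^t(f(X_t)-f(x^*)).$$
By (3.7),
$$\dot{\mathcal E}_t=-\sum_i\langle\nabla_xH(X_{t,i},Z_{t,i}),Z_{t,i}-X_{t,i}\rangle-e^tD_f(x^*,X_t)\le0 .$$
Finally, $S_u(x,x)$ is smooth, nonnegative and zero at $x=u$. It is therefore $O(\|x-u\|^2)$ on compact sets, and (1.2) bounds $\mathcal E_0$ independently of $n$. This proves 2. ∎

The rate alone thus forces an affine dependence of the acceleration on the gradient, a mirror potential, and a Lyapunov function. Bregman flows are the case in which $H$ does not depend on $x$. Here are three other cases.

- The coordinatewise flow $\frac d{dt}(X+\operatorname{arsinh}\dot X)=-e^t\nabla f(X)$ has the rate $e^{-t}$ and is not a Bregman flow. Take $H=\frac12z^2-\int_0^{z-x}(v-\operatorname{arsinh}v)\,dv$.
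- The flow $g(Z)\dot Z=-e^t\nabla f(X)$ is an accelerated analogue of the Riemannian flows in [22]. It has the rate $e^{-t}$ exactly when the metric $g$ is a Hessian.
- Momentum in the mirror variable, $(\frac{d^2}{dt^2}+\frac d{dt})\nabla h(X)=-e^t\nabla f(X)$, has this rate only for quadratic $h$. Indeed, $H(x,\cdot)$ must be the second-order Taylor polynomial of $h$ at $x$, up to a function of $x$ and a linear function of $z$. Then $\langle\nabla_xH,v\rangle$ is odd in $v=z-x$, with cubic part $\frac12\nabla^3h(x)[v,v,v]$.

## 4 The Hessian Lagrangian

Let $h:\Omega\to\mathbb R$ have positive definite Hessian, and let $\Omega'=\mathbb R^m$. The *Hessian Lagrangian* is (2.2) with kinetic energy $\frac12\nabla^2h(x)[v,v]$. Its behavior is determined by the number
$$\zeta=1+\frac12\sup_{x,u\in\Omega,\ e\ne0}\frac{\nabla^3h(x)[x-u,e,e]}{\nabla^2h(x)[e,e]}\in[1,\infty].$$
Note that $\zeta=1$ exactly when $h$ is quadratic. If $\zeta<\infty$, then $\log\nabla^2h(u+s(x-u))[e,e]$ has derivative at most $(2\zeta-2)/s$ in $s$. Integrating gives
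$$\nabla^2h(u+s(x-u))\succeq s^{2\zeta-2}\,\nabla^2h(x)\qquad(0<s\le1).\tag{4.1}$$

**Theorem 4.1.** *For $\rho>0$, the Hessian Lagrangian with damping $a$ has the dimension-free rate $e^{-\rho t}$ if and only if*
$$\rho\le\min\Big\{1,\frac{2a+1}{2\zeta+1}\Big\}.$$

In the time variable of (1.1), the exact exponent is $\min\{2,\,2r/(2\zeta+1)\}$. The upper bound adapts the Lyapunov functions of [23, 24], which concern geodesically convex objectives and use a curvature constant in place of $\zeta$. We prove the matching lower bound in Appendix A.4.

*Proof of the upper bound.* Summing over blocks, put
$$\kappa=\tfrac12\nabla^2h(X)[\dot X,\dot X],\qquad V=\nabla^2h(X)[\dot X,X-x^*],\qquad D=D_h(x^*,X),$$
and let $\Phi=e^t(f(X)-f(x^*))$. The Euler–Lagrange equation, the definition of $\zeta$ and the convexity of $f$ give
$$\dot\kappa+\dot\Phi=-2a\kappa+\Phi,\qquad\dot V\le-aV+2\zeta\kappa-\Phi,\qquad\dot D=V .$$
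Let $\mu=1-\rho\ge0$ and $c=\rho(a+\mu)$. The hypothesis says that $2\rho\zeta\le2a+\mu$. Hence $\mathcal E=e^{-\mu t}(\kappa+\Phi+\rho V+cD)$ satisfies
$$e^{\mu t}\dot{\mathcal E}\le(2\rho\zeta-2a-\mu)\kappa-\mu cD\le0 .$$

Taylor's formula and (4.1) give $\nabla^2h(X)[X-x^*,X-x^*]\le2\zeta D$, so $V^2\le4\zeta\kappa D$. Since $c\ge\rho^2\zeta$, it follows that $\kappa+\rho V+cD\ge0$. Therefore
$$e^{\rho t}(f(X_t)-f(x^*))\le\mathcal E_0=f(X_0)-f(x^*)+cD_h(x^*,X_0).\qquad∎$$

**Corollary 4.2.** *Suppose that $h$ is not quadratic and is Legendre, meaning that $\|\nabla h\|\to\infty$ at every boundary point of $\Omega$. Then, for every damping $a>0$, the Hessian Lagrangian has no dimension-free rate $e^{-\rho t}$ with $\rho>0$.*

*Proof.* We show that $\zeta=\infty$. If $\Omega=\mathbb R^m$, choose $x$ with $\nabla^3h(x)\ne0$ and let $u$ tend to infinity in a suitable direction. Otherwise, suppose that $\zeta<\infty$. Then (4.1) with $s=1/2$ bounds $\nabla^2h$, and hence $\nabla h$, along a segment from $u$ to a boundary point. This is a contradiction. ∎

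In particular, for the entropy, the Bregman flow has rate $s^{-2}$, while the corresponding flow of the Fisher metric has no dimension-free polynomial rate.

## 5 Discussion

The Bregman Lagrangian solves an extremal problem. Sharp valleys require $r\ge3$, and gentle slopes make $r>3$ wasteful in the action clock. At $r=3$ there is no spare dissipation, so any loop that gains energy can be repeated in fresh coordinates until the rate is lost. Bregman divergences are precisely the kinetic energies that admit no such loop.

Our results concern continuous time and guarantees that are uniform in the dimension. They do not exclude good asymptotic behavior of other flows on a fixed finite-dimensional problem. The uniqueness statement also needs a hypothesis such as scale invariance, since an exponent cannot determine a Lagrangian on a bounded time interval. Theorem 4.1 shows that it needs optimal damping as well: when $\zeta$ is finite, extra friction restores the rate $e^{-t}$, at a worse exponent in the action clock.

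Two questions remain. Must a general time-dependent Lagrangian that attains the speed limit approach the Bregman family in a suitable sense? And is there an analogue of Theorem 3.4 for discrete algorithms?

## A Proofs of results

### A.1 Proof of Lemma 2.2

**Reduction to a scalar equation.** Let $U(y)=\lambda(\sqrt{y^2+\delta^2}-\delta)$, and suppose that $y_0^2+U(y_0)\le2$. Take the objective
$$f(x)=\frac1n\sum_iU\big(\sqrt n\,\langle e,x_i-u\rangle\big),$$
and start every block at rest at $u+y_0e/\sqrt n$. For large $n$, (1.2) holds with $E=2$ and $x^*=(u,\dots,u)$.

All blocks follow the same curve $u+\xi/\sqrt n$, where $\xi$ solves the Euler–Lagrange equation of
$$nK(u+\xi/\sqrt n,\dot\xi/\sqrt n,t)-b(t)U(\langle e,\xi\rangle).$$
As $n\to\infty$, the kinetic term converges smoothly on compact sets to $\frac12\nabla_v^2K(u,0,t)[\dot\xi,\dot\xi]$. The solutions therefore converge on bounded time intervals. The limiting momentum has the form $pe$. With primes denoting $d/dB$, the limit of $y=\langle e,\xi\rangle$ satisfies
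$$y'=\nu p,\qquad p'=-U'(y),\qquad y(0)=y_0,\quad p(0)=0,$$
where $U'$ is the ordinary derivative of $U$. By hypothesis, $U(y)\le\varepsilon$ at all times.

**Sharp valleys.** Take $\delta=\lambda^{-2}$ and $U(y_0)=1$, and let $\lambda\to\infty$ on a fixed time interval. The energy $\mathcal E=\frac12\nu p^2+U(y)$ satisfies $\mathcal E'=\frac12\nu'p^2$, so it is bounded uniformly in $\lambda$. Hence $p=O(1)$ and $y=O(1/\lambda)$. Since $0\le yU'-U\le1/\lambda$,
$$(\nu^{-1/3}\mathcal E)'=\tfrac13\nu^{-4/3}\nu'\,(\nu p^2-U)=\tfrac13\nu^{-4/3}\nu'\,(py)'+O(1/\lambda).$$
Integration by parts gives $\mathcal E=(\nu/\nu(0))^{1/3}+O(1/\lambda)$.

On any fixed subinterval $J$, either $p$ vanishes somewhere, or it has constant sign and $\int_J\nu|p|\,dB=O(1/\lambda)$. In both cases $\min_J|p|\to0$. Thus $\max_J\varepsilon\ge\min_J(\nu/\nu(0))^{1/3}$. Shrinking $J$ to a point proves the first inequality.

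**Gentle slopes.** Fix $t$, and take $y_0=1$ and $\lambda=\min\{1,1/(2I(t))\}$. Since $|p|\le\lambda B$, we have $y\ge1-\lambda I(t)\ge\frac12$ at time $t$. Letting $\delta\to0$ gives $\varepsilon(t)\ge\lambda/2$. ∎

### A.2 Proof of Proposition 3.1

We use the following extension theorem [25]; for finite index sets see [17]. Suppose that a family of triples $(x_i,q_i,f_i)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$ satisfies
$$f_j-f_i-\langle q_i,x_j-x_i\rangle\ge\frac1{2L}\|q_j-q_i\|^2\qquad\text{for all }i,j.\tag{A.1}$$
Then there is a convex $f$ on $\mathbb R^N$ with $L$-Lipschitz gradient, $f(x_i)=f_i$ and $\nabla f(x_i)=q_i$.

**Step 1: a growing population.** Translating all the excursions in time multiplies $R$ by a positive constant. We may therefore assume that they equal $u$ outside $[1,S]$.

Fix a small $\eta>0$. For each integer $j\ge0$, take $\lceil e^{\mu j\eta}/\eta\rceil$ copies of each excursion, delayed by $j\eta$, each in its own block. Let $P_t$ be the vector of displacements from $u$, and let $Q_t$ be $e^{-t}$ times the vector of forces. Both have finitely many nonzero blocks at each time, and both vanish for $t\le1$.

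For $t\ge S$, the quantity $\eta^2\langle Q_t,P_{t'}\rangle$ is, up to rounding of the multiplicities, a Riemann sum for
$$e^{-t}\sum_x\int e^{\mu\sigma}\langle G(t-\sigma),x(t'-\sigma)-u\rangle\,d\sigma .$$
Consequently, uniformly in $t\ge S$ and $t'$,
$$\eta^2\langle Q_t,P_{t'}\rangle=e^{-\rho t}R(t'-t)+O(\eta e^{-\rho t}).\tag{A.2}$$
The same error bound holds after applying $\partial_{t'}$ or $\partial_t\partial_{t'}$, since these derivatives are Riemann sums of the same kind.

Define
$$\psi_t=-\int_t^\infty\langle Q_r,\dot P_r\rangle\,dr,\qquad\Delta(t,t')=\psi_{t'}-\psi_t-\langle Q_t,P_{t'}-P_t\rangle .$$
We add an index $\infty$ to represent the minimizer, with $P_\infty=Q_\infty=0$ and $\psi_\infty=0$. By (A.2),
$$\eta^2\psi_t=e^{-\rho t}(\varphi+O(\eta))\qquad(t\ge S).\tag{A.3}$$

**Step 2: convexity after time $S$.** Let $t,t'\ge S$ and $s=t'-t$. If $|s|\le S$, then
$$\eta^2\Delta(t,t')=\eta^2\int_t^{t'}\!\!\int_t^r\langle\dot Q_\sigma,\dot P_r\rangle\,d\sigma\,dr=e^{-\rho t}\big(\Gamma(s)+O(\eta s^2)\big).$$
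If $|s|\ge S$, or if one index is $\infty$, then $\langle Q_t,P_{t'}\rangle=0$ and
$$\eta^2\Delta(t,t')=e^{-\rho t'}(\varphi+O(\eta))+e^{-\rho t}(R(0)-\varphi+O(\eta)).$$
By (3.4), we can fix $\eta$ so small that $\psi_t\ge ce^{-\rho t}$ for $t\ge S$, and
$$\Delta(t,t')\ge c\,e^{-\rho\min\{t,t'\}}\min\{1,s^2\}.$$
Also, $\|Q_t\|^2+\|\dot Q_t\|^2\le Ce^{(\mu-2)t}\le Ce^{-\rho t}$. After decreasing $c$, it follows that $\Delta(t,t')\ge c\|Q_t-Q_{t'}\|^2$ on $[S,\infty]^2$.

Let $\pi(t)$ be the point of $[1,S+1]$ nearest to $t$, with $\pi(\infty)=S+1$. If $\min\{t,t'\}\le S$, then
$$|\Delta(t,t')|+\|Q_t-Q_{t'}\|^2\le C(\pi(t)-\pi(t'))^2 .$$
Indeed, the data are constant on $[0,1]$, the left side vanishes to second order on the diagonal, and it is bounded over all such pairs. Thus, for all $t,t'\in[0,\infty]$,
$$\Delta(t,t')\ge c\|Q_t-Q_{t'}\|^2-C(\pi(t)-\pi(t'))^2.\tag{A.4}$$

**Step 3: the initial interval.** We absorb the last term using a fixed number of extra blocks. Fix a unit vector $e$, and let $f^0(x)=\frac\lambda2\langle e,x-u\rangle_+^2$. Let $x^0_t$ solve (3.1) for $f^0$, starting at rest at $u+\delta e$, and put $y^\delta=\langle e,x^0-u\rangle/\delta$.

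By (3.2), as $\delta\to0$ the function $y^\delta$ converges in $C^1$ on bounded intervals to the solution of
$$\ddot y+a\dot y+\lambda\langle e,g(u)^{-1}e\rangle\,e^t\,y_+=0,\qquad y(0)=1,\quad\dot y(0)=0 .$$
This solution has $\dot y<0$ for $t>0$. Fix $\lambda$ so small that $y(S+1)>0$. By Sturm comparison, $y(t_2)<0$ at some later time $t_2$.

After $t_2$, as long as $y^\delta<0$, the gradient vanishes and (3.2) gives $\ddot x^0=-a\dot x^0+O(\|\dot x^0\|^2)$. For small $\delta$, the velocity therefore decays exponentially. Moreover, $x^0$ stays within $O(\delta^2)$ of the solution of $\ddot x=-a\dot x$ with the same data at $t_2$. Since $y^\delta(t_2)$ and $\dot y^\delta(t_2)$ are negative and bounded away from zero, $x^0$ exists for all time and $y^\delta$ remains negative.

Fix such a small $\delta$. Then $y^\delta\ge y^\delta(1)$ on $[0,1]$. On $[1,S+1]$, it is positive with strictly negative derivative, and afterwards $y^\delta\le y^\delta(S+1)$. Put $q^0_t=\nabla f^0(x^0_t)=\lambda\delta\,y^\delta_+(t)\,e$. For the index $\infty$, put $x^0_\infty=u$ and $q^0_\infty=0$. For all $t,t'\in[0,\infty]$, we then have
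$$\|q^0_t-q^0_{t'}\|\ge c'|\pi(t)-\pi(t')|,\qquad D_{f^0}(x^0_{t'},x^0_t)\ge\frac1{2\lambda}\|q^0_t-q^0_{t'}\|^2 .$$
The second inequality holds because $f^0$ is convex with $\lambda$-Lipschitz gradient.

Add $N_0\ge4\lambda C/c'^2$ copies of this block, where $C$ is the constant in (A.4). Then
$$\Delta(t,t')+N_0D_{f^0}(x^0_{t'},x^0_t)\ge c\|Q_t-Q_{t'}\|^2+\frac{N_0}{4\lambda}\|q^0_t-q^0_{t'}\|^2 .$$
So the combined positions and gradients, with values $\psi_t+N_0f^0(x^0_t)$, satisfy (A.1) for a fixed $L$.

**Step 4: the objective.** Given $T$, discard the blocks with delay greater than $T$. These remain at $u$ with zero force throughout $[0,T]$. There remain $n=O(e^{\mu T})$ blocks.

Apply the extension theorem to the indices $[0,T]\cup\{\infty\}$. The resulting objective has minimizer $x^*=(u,\dots,u)$ and minimum $0$. The prescribed curve solves (3.1) by construction. It starts at rest, and neither its initial distance from $x^*$ nor its initial value depends on $T$. So (1.2) holds with $\mathcal K=\{u,u+\delta e\}$ and a fixed $E$. Finally, $f(X_t)\ge\psi_t\ge ce^{-\rho t}$ on $[S,T]$. ∎

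### A.3 Proof that 1 implies 3 in Theorem 3.4

In (3.6), the point $u$ now ranges over all of $\mathbb R^m$. Hence every loop satisfies
$$\oint F\,dt=0,\qquad\oint\langle F,z\rangle\,dt\ge0 .$$
By mollification, these statements also hold for periodic curves that are $C^1$ and piecewise smooth. Any two states $(x,z)$ can be joined in unit time by a cubic curve that depends smoothly on the two states.

**A momentum variable.** Let $W(x,z)$ be the integral of $F$ along the cubic from $(0,0)$ to $(x,z)$. Two paths between the same states can be closed by the same return path, so $F$ has the same integral along both. Therefore $F=\frac d{dt}W(x,z)$ along every curve. Integration by parts gives
$$\oint\langle W,dz\rangle\le0 .$$

**A mirror potential.** Fix $x_0$ and a smooth closed curve $\gamma$ in $\mathbb R^m$. Let $z$ run $N$ times around $\gamma$ in total time $\delta$, and solve $\dot x=z-x$ from $x_0$. Then $x=x_0+O(\delta)$. Close the loop with a cubic, whose contribution is bounded independently of $N$. Letting $\delta\to0$ gives
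$$N\int_\gamma\langle W(x_0,z),dz\rangle\le O(1).$$
Letting $N\to\infty$, and using both orientations, shows that this integral is zero. Hence $W=\nabla_zH$, where $H(x,z)=\int_0^1\langle W(x,sz),z\rangle\,ds$.

The matrix $\nabla_z^2H=\partial_wF$ is symmetric and invertible everywhere, and it is positive definite when $z=x$. By continuity, it is positive definite everywhere.

**The sign condition.** Since $\oint dH=0$, we obtain
$$\oint\langle\nabla_xH(x,x+\dot x),\dot x\rangle\,dt\ge0,$$
and this extends to piecewise linear loops. Traversing any closed curve arbitrarily slowly, in both directions, shows that the field $x\mapsto(\nabla_xH)(x,x)$ is a gradient. By subtracting a function of $x$ from $H$, we may assume that this field vanishes.

Now move from $x$ with velocity $v$ for time $\delta$, and return with velocity $-\epsilon v$. Dividing by $\delta$ and letting $\delta\to0$ gives
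$$\langle\nabla_xH(x,x+v)-\nabla_xH(x,x-\epsilon v),v\rangle\ge0 .$$
Letting $\epsilon\to0$ proves that $\langle\nabla_xH(x,z),z-x\rangle\ge0$. ∎

### A.4 Proof of the lower bound in Theorem 4.1

Exponents greater than $1$ are excluded by (2.3). By Proposition 3.1, it suffices to verify (3.4) whenever $(2a+1)/(2\zeta+1)<\rho<1$.

For such $\rho$, the number $\varphi_*=(2a+\mu)/(2\rho)$ is less than $\zeta$. Choose $x_1,u\in\Omega$ and $e$ with
$$\nabla^2h(x_1)[e,e]=1,\qquad\ell:=\tfrac12\nabla^3h(x_1)[x_1-u,e,e]\ge0,\qquad1+\ell>\varphi_* .$$
Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $[-s_0,s_0]$, where $\varphi_*\rho s_0\le\frac12$. We use the single excursion
$$x=\bar x+\sqrt\Lambda\,y_\omega e,\qquad\bar x=u+\theta\,(x_1-u).$$
Below, $o(1)$ refers to $\omega\to\infty$ with $\Lambda$ fixed, and $O(1)$ is independent of both parameters.

Write $\kappa=\frac12\nabla^2h(x)[\dot x,\dot x]$ and $p=\nabla^2h(x)\dot x$. The force is
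$$G=-\dot p-ap+\tfrac12\nabla^3h(x)[\dot x,\dot x,\cdot],$$
and $\langle G,\dot x\rangle=-\dot\kappa-2a\kappa$. Hence
$$\varphi=\varphi_*\int e^{-\mu r}\,2\kappa\,dr=\varphi_*\Lambda+O(1)+o(1),\qquad\varphi>0 .$$

For large $\omega$, we have $G=\bar G+G_\omega$. Here $\bar G$ is the force of $\bar x$, and $G_\omega$, supported in $[0,1/\omega]$, is the force of $x_1+\sqrt\Lambda\,y_\omega e$. We split $R$ into four pairings.

1. The pairing of $\bar G$ with $\bar x-u$ is a fixed smooth function $\bar R$.
2. The pairing of $\bar G$ with the pulse tends to $0$ in $C^2$. To see this, move the derivatives onto $e^{-\mu r}\bar G$.
3. The pairing of $G_\omega$ with $\bar x-u$ tends to $\Lambda\ell\,\theta(s)$ in $C^2$. Indeed, $\int_0^{1/\omega}\|p\|\to0$, so the terms $\dot p+ap$ vanish in the limit after integration by parts. In the remaining term, $\dot y_\omega^2\,dr$ converges to the unit mass at $0$.
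4. The pairing $R_\omega$ of $G_\omega$ with the pulse vanishes for $|s|\ge1/\omega$. Uniformly for $r\in[0,1]$,
$$G_\omega(r/\omega)=-\sqrt\Lambda\,\omega^{3/2}\big(\chi''(r)\nabla^2h(x_1)e+o(1)\big).$$
Therefore $\sigma\mapsto R_\omega(\sigma/\omega)$ tends to $\Lambda A(\sigma)$ in $C^2$.

For $|s|\le1/\omega$, the inequality $e^{-\rho s}-1\ge-\rho s$ and (3.5) give
$$\Gamma(s)\ge R(0)+R'(0)s-R(s)\ge(c_1\Lambda-o(1))\,\omega^2s^2-C_\Lambda s^2,$$
where $C_\Lambda$ does not depend on $\omega$. For $|s|\ge1/\omega$, we have, uniformly in $s$,
$$\Gamma(s)\ge\Lambda\Big(1+\ell(1-\theta(s))-\varphi_*\min\{1,\rho|s|\}\Big)-O(1)-o(1).$$
The bracket is at least $\frac12$ when $|s|\le s_0$, and at least $1+\ell-\varphi_*>0$ otherwise. Finally,
$$R(0)-\varphi=\Lambda(1+\ell-\varphi_*)+O(1)+o(1).$$
Taking first $\Lambda$ and then $\omega$ sufficiently large proves (3.4). ∎
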